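# How Often to Check? An Asymptotic Law of User Trust in AI with Committed Creators and Costly Repairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolutionary models that treat trust as reduced monitoring compare a few hand-picked strategies. We study the repeated game between AI users and creators with every monitoring strategy and every sequence of safe and unsafe rounds, including those that build trust in order to exploit it. Unsafe AI harms users, safe AI is profitable when adopted, and the sanction is below the cost of safety, possibly zero. We assume that checks are exact and secret, that creators do not react to individual users, that a fixed positive share of creators is always safe, and that the expected remaining length of an interaction does not grow with its age.

For long interactions in which restoring safety is sufficiently costly, we determine the long-run average numbers of checks and of unsafe rounds, with their exact leading constants. In a game of $r$ rounds with a repair cost much larger than $r/\ln r$, both are explicit multiples of $\ln r$. The amount of unsafe AI is proportional to the monitoring cost, while the amount and timing of monitoring do not depend on that cost to leading order. The law holds for every interior orbit of the replicator dynamics, for an exponential-weights reinforcement learner, and at every Nash equilibrium. Without committed creators, every interior orbit ends in unsafe development and no adoption.

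**Keywords:** AI governance, trust, costly monitoring, deception, replicator dynamics, reinforcement learning

## I. Introduction

Users of an AI system cannot afford to verify everything it does, and its creator knows this. A creator can supply a safe product while it is under scrutiny and cut corners once scrutiny relaxes. A basic question for AI governance is therefore how much unsafe AI will be produced when users are free to economise on checking and creators are free to exploit them.

Evolutionary game theory approaches this question by defining trust as reduced monitoring [1–3]. Bashir et al. [1] apply this definition to a repeated game between users and creators. They find that safe, widely adopted AI is a stable rest point exactly when the sanction exceeds the cost of safety. Below that threshold, their numerical trajectories range from cooperation through oscillation to collapse as monitoring becomes more expensive. Their users have five strategies, and their creators are either always safe or always unsafe, so a creator cannot first earn trust and then betray it. The symmetric models [2, 3] include one betraying strategy, tailored to one trust heuristic. These studies leave open what evolves when the schedule of checks and the time of betrayal are both under selection.

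Classical game theory treats unrestricted strategies, mainly through equilibrium analysis. Folk theorems for costly observation show that cooperative equilibria exist among many others [4, 5]. A small share of committed players can sustain good conduct when observation is free [6, 7], and reputations can cycle when short-lived customers pay for information [8]. Switching costs can also support cooperation [9]. Inspection theory gives optimal schedules when the number of inspections is fixed and the game is zero-sum [10], or when the inspector commits to a policy [11, 12]. We borrow committed types and switching costs from this literature. However, our users cannot commit, they choose how many checks to buy, and we do not assume that play approaches an equilibrium.

Our main result is that the long-run outcome can nevertheless be computed. We work with exact checks, non-reactive creators, a positive committed share, and long interactions whose expected remaining length does not increase. When repairs are sufficiently costly, every process in a broad class of selection and learning dynamics gives the same leading-order amount of monitoring, timing of monitoring and amount of unsafe AI. The fraction of unsafe rounds tends to zero for every fixed monitoring cost, even without sanctions. We also show that the committed share cannot be removed, and we prove weaker statements that hold when repairs are free.

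## II. Models and Methods

We first extend the game of [1] to unrestricted monitoring and timing strategies. We then specify the dynamics.

### A. Repeated user–creator game

An interaction lasts for a random number $T\le r$ of rounds, independent of play, with $\Pr(T=r)>0$. In each round the creator supplies a safe (C) or an unsafe (D) system. The user decides whether to adopt it and, separately, whether to check it. A check is secret and reveals the creator's action in that round. Its result can be used from the next round on, and checks are the user's only source of information.

A *user strategy* $\sigma$ is any rule that makes these two decisions from the round number and the results of earlier checks. The five strategies of [1] are such rules or mixtures of them. A *creator plan* is any sequence $d\in\{C,D\}^r$. As in [1], creators do not react to individual users. A change from D to C is a *repair* and costs $s\ge0$. A share $\zeta$ of creators is *committed* to the always-safe plan AllC, and the others are *adaptive*.

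**Table I. Parameters of the model.**

| Parameter | Explanation |
|---|---|
| $g=b_{\mathrm u}$ | User's benefit from adopting a safe system for one round |
| $h=-\mu b_{\mathrm u}$ | User's harm from adopting an unsafe system for one round |
| $\epsilon$ | Cost of one check |
| $b=b_{\mathrm c}$ | Creator's revenue per adopted round |
| $c$ | Cost of a safe round, whether adopted or not |
| $v$ | Sanction per adopted unsafe round |
| $s$ | Cost of a repair |
| $\zeta$ | Share of committed creators |

Throughout, $g,h,\epsilon>0$ and $0\le v<c<b$. Except in Proposition III.2, $0<\zeta<1$.

*Payoff calculation.* For a pair $(\sigma,d)$, we use the following counts, taken in expectation over $T$:

- $Z$, the number of unsafe rounds;
- $U$, the number of unsafe rounds in which the user adopts;
- $W$, the number of safe rounds in which the user refuses;
- $M$, the number of checks;
- $P$, the number of repairs.

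The total payoffs are
$$
\pi^U=g(m-Z)-(hU+gW+\epsilon M),\qquad
\pi^C=(b-c)(m-Z)-bW+(b-v)U-sP, \tag{1}
$$
where $m=\mathbb E T$. We call $hU+gW+\epsilon M$ the user's *loss*. For $T=r$ and the strategies of [1], dividing (1) by $r$ gives the payoff matrix of that paper.

*Length of the interaction.* Put
$$
S_t=\Pr(T\ge t),\qquad R_t=\sum_{u\ge t}S_u,\qquad m_t=R_t/S_t\quad(1\le t\le r),
$$
and $S_{r+1}=R_{r+1}=0$. Round $t$ has weight $S_t$ in every count. The number $m_t$ is the expected number of rounds remaining at the start of round $t$, and $m_1=R_1=m$. We assume that
$$
m_1\ge m_2\ge\dots\ge m_r. \tag{H}
$$
The results are expressed through
$$
\Lambda_a=\sum_{t\ge a}\frac{S_t}{m_t},\qquad \Lambda=\Lambda_1,
$$
and Lemma A.1 shows that $1\le\Lambda\le1+\ln m$.

Condition (H) holds for the fixed length $T=r$ used in [1], where $\Lambda=1+\frac12+\dots+\frac1r$. It also holds for a constant continuation probability $w$, as in [3], truncated at $r$ rounds. In that case $\Lambda\to1$ as $w\to1$ with $r\ge(1-w)^{-2}$.

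### B. Evolutionary dynamics

Let $x(n)$ and $y(n)$ be the strategy distributions of users and of adaptive creators at evolutionary time $n$. The whole creator population has distribution $\hat y=\zeta\,\mathrm{AllC}+(1-\zeta)y$. The replicator dynamics are
$$
\dot x_\sigma=x_\sigma\big[\pi^U(\sigma,\hat y)-\pi^U(x,\hat y)\big],\qquad
\dot y_d=y_d\big[\pi^C(x,d)-\pi^C(x,y)\big]. \tag{2}
$$

We use only two properties of (2). Write $\langle\cdot\rangle_n$ for the average up to time $n$, and $\bar y_n=\langle\hat y\rangle_n$. A path $(x(n),y(n))$, in discrete or continuous time, is a *learning path* if it satisfies the following conditions.

**(L1) No regret.** For every $\sigma$ and $d$,
$$
\limsup_n\big\langle\pi^U(\sigma,\hat y)-\pi^U(x,\hat y)\big\rangle_n\le0,\qquad
\limsup_n\big\langle\pi^C(x,d)-\pi^C(x,y)\big\rangle_n\le0.
$$

**(L2) Persistently inferior user strategies disappear.** If
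$$
\limsup_n\big[\pi^U(\sigma,\bar y_n)-\max_{\sigma'}\pi^U(\sigma',\bar y_n)\big]<0,
$$
then $x_\sigma(n)\to0$.

Condition (L2) is a weak form of mean-based learning [13]. The following fact is standard (see [14]), and we recall its proof in Appendix B.

**Lemma II.1.** *Every solution of (2) with all initial frequencies positive is a learning path. So is the constant path at any Nash equilibrium.*

A *long-run state* is any limit point of the time-averaged joint distribution $\langle x\otimes\hat y\rangle_n$ along a learning path. In such a state the two sides may be correlated, because the path may oscillate forever. We keep the symbols $Z,U,W,M,P$ for the means of the counts in that state. We write $p_t$ for the probability that a user checks in round $t$ when facing AllC, given that the round is reached.

## III. Infinite population analysis

### A. The long-run law

Define
$$
\gamma=\frac{c-v}{b-v}\in(0,1),\qquad \Gamma(\xi)=\frac{1-e^{-\xi}}{\xi}.
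$$
The function $\Gamma$ decreases from $1$ to $0$, so there is a unique $\lambda>0$ with $\Gamma(\lambda)=\gamma$. Put
$$
q=e^{-\lambda},\qquad \kappa=1-q-q\lambda\in(0,1).
$$
In this section and in Appendix A, constants depend only on $g,h,\epsilon,b,c,v,\zeta$. They do not depend on the law of $T$, the repair cost, the learning path or its initial condition.

**Theorem III.1.** *Assume (H). There are constants $s_0,\delta_0>0$ such that, for every $s\ge s_0$, every long-run state has the following properties.*

1. *Unsafe rounds, refused safe rounds and checks satisfy*
$$Z+W+M=O(\Lambda+m/s).$$

2. *Suppose that $m>1$ and that $\delta:=(\ln m)^{-1/3}+m/(s\Lambda)$ is at most $\delta_0$. Then*
$$
M=\big(1+O(\delta)\big)\frac{\Lambda}{\lambda},\qquad
Z=\big(1+O(\sqrt\delta)\big)\frac{\epsilon\Lambda}{h\kappa}. \tag{3}
$$
*Moreover, $U=(1-\gamma)Z+O(\delta\Lambda)$ and $W=O(\delta\Lambda)$.*

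3. *Under the same condition, uniformly over all rounds $a$,*
$$
\sum_{t\ge a}S_t\,p_t=\sum_{t\ge a}S_t\,\frac1{\lambda m_t}+O(\sqrt\delta\,\Lambda). \tag{4}
$$

The proof is given in Appendix A. The constants can be understood as follows.

A creator who becomes permanently unsafe saves $c-v$ per remaining round and loses $b-v$ for each round in which the user refuses. Deterrence therefore requires users to refuse a fraction $\gamma$ of the remaining rounds. A user who checks whenever $R_t$ falls by a factor $e^{-\xi}$, with a random phase, refuses about a fraction $\Gamma(\xi)$ and makes about $\Lambda/\xi$ checks. This identifies $\lambda$. Such a user gains about $h\Gamma(\xi)Z-\epsilon\Lambda/\xi$ from monitoring, and $\xi=\lambda$ maximises this gain precisely when $h\kappa Z=\epsilon\Lambda$.

The proof shows that, to leading order, no other monitoring rule deters more cheaply, and that neither refusal to adopt nor persistent oscillation can upset this balance.

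### B. Consequences for trust and safety

*Fixed length.* Let $T=r\to\infty$ and $s\ln r/r\to\infty$. A repair may thus cost a vanishing fraction of the revenue from one interaction. Then
$$
M\sim\frac{\ln r}{\lambda},\qquad Z\sim\frac{\epsilon}{h\kappa}\ln r .
$$
For the stage payoffs used in [1], namely $b=g=4$, $c=0.5$, $v=0.1$ and $h=0.8$, the coefficients of $\ln r$ are approximately $0.103$ and $1.25\,\epsilon$. The error bounds decay slowly, so we make no numerical prediction for short games. If the repair cost is only a constant $s\ge s_0$, part 1 still bounds the fraction of unsafe rounds by $O(1/s+\ln r/r)$.

*Timing of checks.* Equation (4) says that, in a cumulative sense, users check a creator with a clean record at rate $1/(\lambda m_t)$. The rate is set by the expected future of the relationship. With a constant continuation probability and $s/m\to\infty$, in the limit described in Section II A, users make $1/\lambda+o(1)$ checks in total. Only $o(1)$ of these fall in the first $o(m)$ rounds. In that setting, selection eliminates an initial probation phase of the kind built into the threshold heuristics of [1–3], and monitoring is sparse from the start.

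*Monitoring costs and sanctions.* To leading order, halving $\epsilon$ halves the amount of unsafe AI and leaves the number of checks unchanged. Raising $v$ towards $c$ increases $\lambda$ and $\kappa$, but it cannot bring the coefficient of $\Lambda$ in $Z$ below $\epsilon/h$.

A higher sanction can even increase exposure to unsafe AI, because users respond by checking less. For the values of $b$ and $c$ above, raising $v$ from $0$ to $0.4$ raises the leading term of $U$ by about 11%. This is related to Tsebelis's observation that, in a one-shot inspection game, fines change the rate of inspection rather than the rate of violation [15].

### C. The role of committed creators and repair costs

The committed share does not appear in the leading terms of (3), but it cannot be zero.

**Proposition III.2.** *Let $\zeta=0$ and $s\ge0$. Along every solution of (2) with all initial frequencies positive, the share of always-unsafe creators tends to one and adoption tends to zero.*

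This is the analogue of evolutionary unravelling in the finitely repeated Prisoner's Dilemma [16]. Together with Theorem III.1, it shows a discontinuity. In long interactions with costly repairs, any fixed positive committed share replaces collapse by safe adoption in almost all rounds, from every interior initial condition.

The next result requires no repair cost.

**Proposition III.3.** *Assume (H), and let $0<\zeta<1$ and $s\ge0$.*

1. *For large $m$, every long-run state has $Z\ge\min\{1,\epsilon\zeta/(2h\lambda)\}\,\Lambda$.*
2. *Every long-run state has $Z+W=O\big(\sqrt{m(1+P)}\big)$.*
3. *If $T=r$, there is a Nash equilibrium, the same for all $s\ge0$, in which no creator repairs. For large $r$ it satisfies the conclusions of parts 2 and 3 of Theorem III.1 with $\delta=(\ln r)^{-1/3}$.*

Thus no learning path reduces unsafe development below the order $\Lambda$. A non-vanishing fraction of unsafe rounds is possible only if creators switch back and forth a number of times proportional to $m$. We do not know whether this occurs under (2) when repairs are free. Both propositions are proved in Appendix B.

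## IV. Reinforcement Learning Analysis

The same law holds for agents who learn only from their own payoffs. Consider one user and one adaptive creator, with mixed strategies $x(n)$ and $y(n)$ in episode $n$. Each samples a strategy. The creator receives its payoff against the user's strategy. The user receives its payoff against AllC with probability $\zeta$, and against the creator's plan otherwise.

Each agent keeps a score for every strategy. After an episode, it divides its payoff by the probability of the strategy it used and adds the result to that strategy's score. In episode $n$, it explores uniformly with probability $n^{-1/4}$. Otherwise it chooses with probabilities proportional to $\exp(n^{-2/3}\cdot\text{score})$. This is a version of the Exp3 algorithm [17].

**Lemma IV.1.** *Almost surely, these agents follow a learning path. Hence Theorem III.1 applies to their long-run states.*

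The proof is in Appendix B. Under the conditions of the theorem, imitation and this form of trial-and-error learning agree on the leading constants. We make no such claim for the constant-rate Q-learning simulated in [1].

## V. Conclusions and Implications for AI Governance

We have determined the long-run outcome of trust as reduced monitoring when users may check in any way and creators may betray them at any time. In long interactions satisfying (H), with some committed creators and sufficiently costly repairs, selection produces the least monitoring that deters betrayal, to leading order. It also produces just enough unsafe AI to make that monitoring worthwhile.

The result separates the effects of several policies within the model. Cheaper checks reduce unsafe development in direct proportion, which gives a quantitative form to the case for transparency made in [1]. Sanctions below the cost of safety partly replace user vigilance, and they may increase users' exposure. A reliably safe minority of creators prevents collapse. Finally, a high cost of moving back and forth between unsafe and safe versions guarantees that occasional checks suffice.

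The analysis has limitations. It concerns time averages in well-mixed populations, and it does not bound the time needed to approach them. It does not cover finite-population imitation, false alarms, or creators who respond to individual users. The exact constants are proved for all learning paths only when $s\Lambda/m$ is large. With a constant continuation probability, this makes betrayal effectively irreversible. The behaviour of all orbits when repairs are free remains open.

## Appendix A: Proof of Theorem III.1

For a plan, let $\tau$ be its first unsafe round, with $\tau=r+1$ for AllC. Let $W_0(\sigma)$ and $M_0(\sigma)$ be the values of $W$ and $M$ against AllC. We write $W_0$ for the mean of $W_0(\sigma)$ in a long-run state. The presence of committed creators gives $W\ge\zeta W_0$.

### 1. Two preliminary estimates

**Lemma A.1.** *We have $1\le\Lambda\le1+\ln m$. Suppose that $m$ is large, that $4\le K\le(\ln m)^4$, and that $a$ is the first round with $R_a\le K$. Then*
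$$
S_a=O\!\left(\frac{\Lambda}{\ln m}\right),\qquad \Lambda_a=O\!\left(\frac{\Lambda\ln\ln m}{\ln m}\right).
$$

*Proof.* By (H), $\Lambda\ge\sum_tS_t/m=1$. For any $a$, any $t\ge a$ and any $\rho\in(R_{t+1},R_t]$, we have $1/m_t\le\min\{1,S_a/\rho\}$. Hence
$$
\Lambda_a\le\int_0^{R_a}\min\{1,S_a/\rho\}\,d\rho=S_a\big(1+\ln(R_a/S_a)\big).
$$
Taking $a=1$ gives the upper bound on $\Lambda$.

Now let $a$ be as in the statement. For $t<a$ we have $S_t/R_t\le\frac12$, so $1/m_t\ge\frac12\ln(R_t/R_{t+1})$. Summing gives $\Lambda\ge\frac12S_a\ln(m/K)$. Therefore $S_a\le3\Lambda/\ln m\le K$ for large $m$. The function $u\mapsto u(1+\ln(K/u))$ increases on $(0,K]$, and evaluating it at $3\Lambda/\ln m$ bounds $\Lambda_a$. ∎

We next construct a benchmark strategy for the user. It uses a randomly shifted geometric grid, a device from search theory [18]. Randomisation over a one-parameter family of schedules also appears in [10].

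**Lemma A.2.** *For every round $a$, every $\xi>0$ and every integer $L\ge1$, there is a mixed user strategy for rounds $a,\dots,r$ with the following property. Against every plan, its expected counts over these rounds satisfy*
$$
U\le(1-\Gamma(\xi))Z+3LP+S_{\tau(a)},\qquad W\le LP,\qquad M\le R_a/L+N_a(\xi).
$$
*Here $Z$ and $P$ refer to the whole plan, $\tau(a)$ is its first unsafe round from $a$ on (or $r+1$ if there is none), and*
$$
N_a(\xi)=\sum_{t\ge a}S_t\min\Big\{1,\frac1{\xi(m_t-1)}\Big\}\le2(1+1/\xi)\Lambda_a .
$$
*The minimum is read as $1$ when $m_t=1$.*

*Proof.* Draw $V$ uniformly from $[0,1)$ and form the grid $\{e^{\xi(V+j)}:j\in\mathbb Z\}$. Check in round $t\ge a$ if $(R_{t+1},R_t]$ contains a grid point. Check also in rounds $a+L-1,a+2L-1,\dots$. Adopt unless the latest of these checks showed D.

The periodic checks have total weight at most $R_a/L$. A grid check occurs in round $t$ with probability $\min\{1,\xi^{-1}\ln(R_t/R_{t+1})\}$, and $\ln(R_t/R_{t+1})\le1/(m_t-1)$. This bounds $M$. The bound on $N_a$ follows by treating $m_t\ge2$ and $m_t<2$ separately. A safe round is refused only within the $L$ rounds beginning with a repair, so $W\le LP$.

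Consider a maximal run $i,\dots,j-1$ of unsafe rounds within $[a,r]$. Its weight is $z=R_i-R_j$. Let $u$ be the expected weight of adopted rounds in the run, and put $k=1-\Gamma(\xi)$. The periodic checks give $u\le LS_i$.

The largest grid point $\rho\le R_i$ has mean $\Gamma(\xi)R_i$. It triggers a check in a round $t\ge i$ with $R_{t+1}\ge\rho-S_i$. Hence also $u\le kR_i+S_i$. We claim that
$$
u\le kz+2LS_j+S_i .
$$

- If $LS_i\le kz$, the periodic bound proves the claim.
- If $R_j\ge R_i/2$, then (H) gives $S_j\ge S_i/2$, and the periodic bound again suffices.
- Otherwise $kR_i<2kz<2LS_i$, so $km_i<2L$. By (H), $kR_j\le2LS_j$, which also holds for $j=r+1$. The grid bound now proves the claim.

Sum the claim over all runs. The terms $S_j$ sum to at most $P$. Every run after the first is preceded by its own repair, so the terms $S_i$ sum to at most $S_{\tau(a)}+P$. ∎

### 2. Proof of part 1

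By (L1), adaptive creators earn at least as much as AllC, which earns $(b-c)m-bW_0$. Averaging (1) over all creators gives
$$
(b-c)Z+sP\le(b-v)U+bW_0\le C_0(hU+gW), \tag{A1}
$$
where $C_0=b\max\{1/h,1/(g\zeta)\}$. Applying (L1) to the benchmark of Lemma A.2 with $a=1$ gives
$$
hU+gW+\epsilon M\le h(1-\Gamma(\xi))Z+(3h+g)LP+h\,\mathbb E S_\tau+\epsilon\big(m/L+N_1(\xi)\big). \tag{A2}
$$
Both inequalities hold for every $s\ge0$.

Set $s_0=2C_0(3h+g)$ and $L=\lfloor s/s_0\rfloor$. For $s\ge s_0$,
$$
(3h+g)L\le\frac{s}{2C_0}\le\frac{hs}{2b},\qquad m/L=O(m/s). \tag{A3}
$$
Choose a constant $\xi$ so small that $C_0h(1-\Gamma(\xi))\le(b-c)/2$. Substituting (A2) into (A1) yields
$$
Z+sP=O(\Lambda+m/s). \tag{A4}
$$
Inequality (A2) then gives the same bound for $W$ and $M$. ∎

### 3. Surviving users adopt on a clean record

For large $m$, put
$$
\eta=(\ln m)^{-1/3},\qquad K=(\ln m)^3,
$$
and let $t_0$ be the first round with $R_{t_0}\le K$.

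In this subsection, assume that $s\ge s_0$ and $\delta\le\delta_0\le1$. Taking $\delta_0$ small makes $m$ large. Estimate (A4) holds at every limit point of the path. By compactness, there is therefore a constant $C_1$ such that the mean of $Z+sP$ under $\bar y_n$ is at most $C_1\Lambda$ for all large $n$. Since $m/s\le\Lambda$, the mean of $mP$ is at most $C_1\Lambda^2$.

Let $j$ be the first repair of a plan, or $r+1$ if there is none. By (H),
$$
R_\tau=(R_\tau-R_j)+R_j\le Z+mS_j\le Z+mP.
$$
Markov's inequality now gives
$$
\omega:=\Pr(\tau<t_0)\le2C_1\Lambda^2/K=O(1/\ln m), \tag{A5}
$$
both under $\bar y_n$ for large $n$ and in every long-run state.

**Lemma A.3.** *Every $\sigma$ with positive probability in a long-run state satisfies $M_0(\sigma)=O(\Lambda)$ and $W_0(\sigma)=O(\eta\Lambda)$.*

*Proof.* We compare losses against $\bar y_n$ for large $n$. The loss of $\sigma$ is at least $\epsilon\zeta M_0(\sigma)$. Always adopting without checking has loss $hZ\le hC_1\Lambda$. The first claim follows from (L2).

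For the second claim, define $\sigma'$ as follows. Before $t_0$ it acts like $\sigma$, except that it adopts whenever no check has shown D. From $t_0$ on it follows Lemma A.2 with $a=t_0$, $\xi=\eta$ and $L=\lceil\sqrt m\rceil$, whatever it has seen before.

Consider a round $t<t_0$ in which $\sigma$ refuses against AllC. In that round the change gains at least $S_t(g(1-\omega)-h\omega)\ge gS_t/2$. Other rounds before $t_0$ are unaffected.

From $t_0$ on, the loss of $\sigma$ is at least $g\zeta$ times the corresponding part of $W_0(\sigma)$. Since $1-\Gamma(\eta)\le\eta/2$, the loss of $\sigma'$ over these rounds is
$$
O\Big(\eta\Lambda+\frac{\Lambda^2}{\sqrt m}+S_{t_0}+\frac K{\sqrt m}+\frac{\Lambda_{t_0}}\eta\Big).
$$
By Lemma A.1, this is at most $C_2\eta\Lambda$ for a constant $C_2$. Thus $\sigma'$ earns at least $\frac12g\zeta W_0(\sigma)-C_2\eta\Lambda$ more than $\sigma$ for all large $n$. If this number is positive, (L2) eliminates $\sigma$. ∎

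### 4. The least monitoring that deters

In a long-run state, define
$$
\Phi(\rho)=\sum_{t<t_0:\ R_t\le\rho}p_tR_t\qquad(0<\rho\le m).
$$
We also use the averaging operator
$$
(\mathcal Af)(\rho)=\frac q{1-q}\int_0^\lambda e^uf(\rho e^{-u})\,du .
$$
It fixes constants, and it multiplies the function $f(\rho)=\rho$ by $\theta=q\lambda/(1-q)<1$.

This operator obeys a *minimum principle*. Let $f$ be bounded and measurable on $[\rho_0,m]$, where $\rho_0>0$. Suppose that $f\ge0$ for $\rho\le\rho_0/q$ and that $f\ge\mathcal Af$ for $\rho\ge\rho_0/q$. Then $f\ge0$ throughout. Indeed, if $\iota=\inf f(\rho)/\rho$ were negative, the hypotheses would give $f(\rho)/\rho\ge\theta\iota>\iota$ everywhere, a contradiction.

**Lemma A.4.** *Let $s\ge0$, let $m$ be large, and consider a long-run state with $Z+W_0=O(\Lambda)$. There is a number $\varphi$ with $1/\lambda-O(\eta)\le\varphi\le1/\lambda$ such that*
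$$
\psi(\rho):=\Phi(\rho)-\varphi\,(\rho-K/q)
$$
*is non-negative on $(0,m]$ and satisfies $\psi\ge\mathcal A\psi$ on $[K/q,m]$.*

*Proof.* Fix $\rho\in[K/q,m]$. Let $i$ be the first round with $R_i\le\rho$, so that $R_i\ge\rho-1$. For a user strategy $\sigma$, let $X=R_t$, where $t$ is the first round from $i$ on in which $\sigma$ checks against AllC. Put $X=0$ if there is no such round.

Consider the plan that is safe before $i$ and unsafe from $i$ on. Up to that check, $\sigma$ acts against this plan as it does against AllC. The plan therefore earns at least
$$
(b-c)(m-R_i)+(b-v)(R_i-X)-bW_0(\sigma)=(b-c)m+(b-v)(\gamma R_i-X)-bW_0(\sigma).
$$
Since $U\le Z$, adaptive creators earn at most $(b-c)m+(c-v)Z/(1-\zeta)$ on average. Condition (L1) gives
$$
\mathbb EX\ge\gamma\rho-O(\Lambda).
$$

The variable $X$ is the largest of the checked values $R_t\le\rho$. A maximum is at most a threshold plus the sum of the excesses over that threshold, a bound used by Lai and Robbins [19]. With threshold $q\rho\ge K$, rounds from $t_0$ on contribute nothing, and so
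$$
\mathbb EX\le q\rho+\sum_{t<t_0:\ R_t\le\rho}p_t(R_t-q\rho)^+ .
$$
For $0<z\le\rho$, direct integration gives
$$
(z-q\rho)^+=(1-q)z-qz\int_0^\lambda e^u\,\mathbf 1\{z\le\rho e^{-u}\}\,du .
$$
The last sum therefore equals $(1-q)(\Phi-\mathcal A\Phi)(\rho)$.

Since $\gamma-q=\kappa/\lambda$ and $\rho\ge K$, we obtain
$$
(1-q)(\Phi-\mathcal A\Phi)(\rho)\ge\kappa\varphi\rho,\qquad\text{where }\varphi=1/\lambda-C_3\Lambda/K
$$
for a constant $C_3\ge0$. Because $(1-q)(1-\theta)=\kappa$, this is the inequality $\psi\ge\mathcal A\psi$. For large $m$ we have $\varphi>0$, so $\psi\ge0$ on $(0,K/q]$. The minimum principle with $\rho_0=K$ completes the proof. ∎

We now convert this into a count of checks. Put $\Delta_i=1/m_i-1/m_{i-1}$, with $1/m_0=0$. By (H), $\Delta_i\ge0$. Write $i\vee a=\max\{i,a\}$. Since $S_t=R_t\sum_{i\le t}\Delta_i$,
$$
\sum_{a\le t<t_0}S_tp_t=\sum_i\Delta_i\Phi(R_{i\vee a}),\qquad \Lambda_a=\sum_i\Delta_iR_{i\vee a}.
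$$

Let $t_1$ be the first round with $R_{t_1}\le K/q+1$. Then $R_{t_1}>K/q$, so Lemma A.1 gives
$$
\sum_i\Delta_i\min\{R_{i\vee a},K/q\}\le\sum_i\Delta_iR_{i\vee t_1}=\Lambda_{t_1}=O(\eta\Lambda).
$$
The function $\chi(\rho)=\Phi(\rho)-\varphi(\rho-K/q)^+$ is non-negative, and it equals $\psi$ on $[K/q,m]$. Under the hypotheses of Lemma A.4, we conclude that for every $a$,
$$
\sum_{a\le t<t_0}S_tp_t=\frac{\Lambda_a}\lambda+D_a+O(\eta\Lambda),\qquad D_a:=\sum_i\Delta_i\chi(R_{i\vee a})\ge0. \tag{A6}
$$

### 5. Proof of part 2

Lemma A.4 applies by (A4) and Lemma A.3. On the event $\tau\ge t_0$, a user checks before $t_0$ exactly as against AllC. By (A5) and the bound on $M_0(\sigma)$, the complementary event removes at most $O(\Lambda/\ln m)$ expected checks. This holds however strategies and plans are correlated.

Put $Q=\sum_{t\ge t_0}S_tp_t$. Meetings with committed creators contribute a further $\zeta Q$ checks. Hence (A6) gives
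$$
M\ge\Lambda/\lambda+D_1+\zeta Q-O(\delta\Lambda). \tag{A7}
$$
The first inequality in (A1), together with Lemma A.3, gives
$$
U\ge(1-\gamma)Z+sP/b-O(\delta\Lambda). \tag{A8}
$$

For $t<t_0$ we have $m_t\ge R_t>K$. With Lemma A.1, this shows that $N_1(\xi)\le\Lambda/\xi+O(\delta\Lambda)$ uniformly for $\xi\in[\lambda/2,2\lambda]$. Also $\mathbb ES_\tau\le\omega+S_{t_0}=O(\delta\Lambda)$. For such $\xi$, (A2) and (A3) become
$$
hU+gW+\epsilon M\le h(1-\Gamma(\xi))Z+\frac{hsP}{2b}+\frac{\epsilon\Lambda}\xi+O(\delta\Lambda). \tag{A9}
$$
Substituting (A7) and (A8), we obtain
$$
h(\Gamma(\xi)-\gamma)Z+\frac{hsP}{2b}+gW+\epsilon(D_1+\zeta Q)\le\epsilon\Lambda\Big(\frac1\xi-\frac1\lambda\Big)+O(\delta\Lambda). \tag{A10}
$$

First take $\xi=\lambda$. The first term vanishes and the other terms on the left are non-negative. Thus
$$
sP,\ W,\ D_1,\ Q=O(\delta\Lambda). \tag{A11}
$$
Inequality (A9) now gives $hU+\epsilon M\le h(1-\gamma)Z+\epsilon\Lambda/\lambda+O(\delta\Lambda)$. Combined with the separate lower bounds (A7) and (A8), this proves the claims for $M$ and $U$.

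Next take $\xi=\lambda\pm\sqrt\delta$, which is allowed for small $\delta_0$. We have $\Gamma'(\lambda)=-\kappa/\lambda^2$ and $Z=O(\Lambda)$. Taylor's formula in (A10) gives
$$
\pm\frac{\sqrt\delta}{\lambda^2}\,(\epsilon\Lambda-h\kappa Z)\le O(\delta\Lambda).
$$
The two signs together prove the claim for $Z$. ∎

### 6. Proof of part 3

First let $a\le t_1$, so that $R_a>K/q$. Put $Y=\psi(R_a)/m_a$. Splitting the sum that defines $D_a$ at $i=a$ gives $D_a\le Y+D_1$. By (A6) and (A11), it suffices to prove $Y=O(\sqrt\delta\Lambda)$.

Put $\ell=\min\{1,\lambda,\lambda Y/4\}$. All intervals below are intersected with $(0,m]$. The function $\Phi$ is non-decreasing, $\varphi\le1/\lambda$, and $YR_a\le\psi(R_a)$. On $[R_a,R_ae^\ell]$ we therefore have
$$
\psi(\rho)\ge\psi(R_a)-2\ell R_a/\lambda\ge\psi(R_a)/2 .
$$

For $\rho\in[R_ae^\ell,R_a/q]$, the average $\mathcal A\psi(\rho)$ gives weight at least $q\ell$ to the preceding interval. Since $\psi\ge0$ and $\psi\ge\mathcal A\psi$, it follows that $\psi\ge q\ell\,\psi(R_a)/2$ on all of $[R_a,R_a/q]$. The minimum principle, applied to $\psi$ minus this constant, extends the bound to $[R_a,m]$. Consequently,
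$$
D_1\ge\sum_{i\le a}\Delta_i\psi(R_i)\ge q\ell Y/2 .
$$
By (A11), $Y\min\{1,Y\}=O(\delta\Lambda)$. As $\Lambda\ge1$, this gives $Y=O(\sqrt\delta\Lambda)$.

For $a>t_1$, both sums in (4) are bounded by their values at $t_1$, which are $O(\sqrt\delta\Lambda)$. ∎

## Appendix B: Additional proofs

*Proof of Lemma II.1.* Integrating (2) gives
$$
\frac1n\ln\frac{x_\sigma(n)}{x_\sigma(0)}=\pi^U(\sigma,\bar y_n)-\langle\pi^U(x,\hat y)\rangle_n,
$$
and a corresponding identity holds for creators. Frequencies are at most one, so (L1) follows. Subtracting the identities for two user strategies shows that a strategy as in (L2) decays exponentially. At a Nash equilibrium, both conditions follow from the definition. ∎

*Proof of Proposition III.2.* Let $e_k(n)$ be the share of plans that are safe in some round after $k$. Let $A_k(\sigma,d)$ be the expected number of adoptions after round $k$. We show by downward induction that $\int_0^\infty e_k<\infty$, starting from $e_r=0$.

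Assume this for $k$. Let $\sigma'$ agree with $\sigma$ up to round $k$ and neither adopt nor check afterwards. Then
$$
\pi^U(\sigma,y)-\pi^U(\sigma',y)\le-hA_k(\sigma,y)+(g+h)m\,e_k .
$$
For a finite constant $B$ depending on the orbit, we get
$$
x_\sigma(n)\le\frac{x_\sigma(n)}{x_{\sigma'}(n)}\le B\exp\Big(-h\int_0^nA_k(\sigma,y)\Big). \tag{B1}
$$

Suppose that $k\ge1$, that $d$ is safe in round $k$, and that $\int y_d=\infty$. By (B1), every $\sigma$ with $A_k(\sigma,d)>0$ disappears. Hence $A_k(x,d)\to0$.

Let $d'$ agree with $d$ before $k$ and be unsafe from $k$ on. It has the same adoptions up to round $k$ and no additional repairs, so
$$
\pi^C(x,d')-\pi^C(x,d)\ge(c-v)S_k-bA_k(x,d).
$$
Thus $y_d$ decays exponentially, a contradiction. This proves that $\int e_{k-1}<\infty$.

Finally, $e_0$ is integrable and has a bounded derivative, so $e_0\to0$. By (B1) with $k=0$, every strategy that ever adopts against the always-unsafe plan disappears. ∎

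*Proof of Proposition III.3.* (1) Comparison with always adopting and never checking gives $gW+\epsilon M\le hZ$. If $Z\le\Lambda$, then $W_0=O(\Lambda)$, so (A6) applies. For large $m$,
$$
hZ\ge\epsilon M\ge\epsilon\zeta\sum_tS_tp_t\ge\epsilon\zeta\Lambda/(2\lambda).
$$

(2) Use (A1) and (A2) with the small constant $\xi$ from the proof of (A4) and with $L=\lceil\sqrt{m/(1+P)}\rceil$. They give $Z+W=O(\Lambda+LP+m/L)$. The claim follows because $P\le m$ and $\Lambda=O(\sqrt m)$.

(3) For $1\le t\le r+1$, let $d^t$ be the plan that is safe before $t$ and unsafe from $t$ on. Restrict creators to these plans. Restrict users to *exit strategies*, which neither adopt nor check after seeing D. Against these plans, the restriction costs users nothing. Change the price of a check in round $t$ to $\epsilon+\alpha t$, where $\alpha>0$, and take a Nash equilibrium $(x,y)$ of this finite game.

If $y(d^t)=0$, no user checks in round $t$. To see this, consider a strategy that does. If $t=1$, or if it also checks in round $t-1$, the check is uninformative and can be dropped. Otherwise the check can be moved to round $t-1$, where it is cheaper and detects the same creators sooner. Either change is strictly profitable because $\zeta>0$.

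Put $G(t)=\pi^C(x,d^t)$. If nobody checks in round $t$, then $G(t)-G(t+1)\ge c-v>0$. If somebody does, then $d^t$ is played, so $G(t)\ge G(t+1)$ by optimality. Thus $G$ is non-increasing, and adaptive creators earn $G(1)$.

Now consider any plan, and let $B\subseteq[1,r]$ be its set of unsafe rounds. For an exit strategy, let $a_t\in\{0,1\}$ and $J$ be its adoption decisions and its set of checks against AllC. The number of adoptions lost through detection is
$$
F(B)=\max_{t\in B\cap J}\sum_{u>t}a_u,
$$
where an empty maximum is zero. For every $s\ge0$, the plan earns at most
$$
H(B)=\mathbb E_x\Big[(b-v)\Big(\sum_ta_t-F(B)\Big)+v\sum_{t\notin B}a_t\Big]-c\,(r-|B|),
$$
and $H([t,r])=G(t)$.

The function $F$ is submodular, so $H$ is supermodular. Add the elements of $B$ in decreasing order, as in Edmonds's greedy argument [20]. Adding $t$ to $B\cap[t+1,r]$ raises $H$ by no more than adding it to $[t+1,r]$ does. Therefore
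$$
H(B)\le G(r+1)+\sum_{t\in B}\big(G(t)-G(t+1)\big)\le G(1).
$$

So $(x,y)$ is an equilibrium of the unrestricted perturbed game for every $s\ge0$. A subsequential limit as $\alpha\to0$ is an equilibrium of the original game for every $s\ge0$, and it uses only the plans $d^t$. Apply Theorem III.1 to its constant path, with $s\ge s_0$ so large that $r/(s\Lambda)\le(\ln r)^{-1/3}$. ∎

*Proof of Lemma IV.1.* Here constants may depend on the whole game. Score increments in episode $k$ are $O(k^{1/4})$. Their conditional means are the expected payoffs against the current opposing mixture. Since $\sum_kk^{1/2}/k^2<\infty$, the strong law for martingales shows that each score differs from the corresponding cumulative expected payoff by $o(n)$, almost surely. The same holds for the increments averaged with the current exponential weights.

We use the standard pathwise bound for exponential weights [21, Chapter 2]. For non-increasing rates $\beta_k$ and increments bounded in absolute value by $B_k$, the best score exceeds the sum of the weighted increments by at most $O(1/\beta_{n+1}+\sum_{k\le n}\beta_kB_k^2)$. Here this is $O(n^{5/6})$. Exploration changes cumulative expected payoffs by $O(n^{3/4})$, so (L1) holds.

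A strategy as in (L2) eventually trails the best score by at least $\alpha n$, for some $\alpha>0$. Its probability is then at most $n^{-1/4}+e^{-\alpha n^{1/3}}$, which tends to zero. ∎
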